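# Prior-Independent Optimal Auctions for Symmetric, Positively Dependent Buyers with Monotone Hazard Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allouah and Besbes (2020) proved that, for two buyers with independent and identically distributed private values and a monotone hazard rate (MHR), the second price auction maximizes the worst-case fraction of oracle revenue, which is 71.53%. We extend this theorem to correlated signals and interdependent values. We consider $n\ge2$ symmetric buyers and one good, with both the seller and the oracle restricted to ex post incentive compatible and ex post individually rational mechanisms. We assume that signals and values are positively dependent, that each value is MHR conditional on the other signals, and that higher signals carry higher virtual values. Affiliated private values with MHR conditional distributions are a special case. The English auction without a reserve is maximin optimal over this class for every $n$. Its guarantee is given by an explicit formula and is the same as under independence. If conditional distributions are only regular, its guarantee is exactly $1-1/n$, and a randomized mechanism does strictly better. Without positive dependence, no mechanism has a positive guarantee.

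**Keywords:** prior-independent auctions • affiliated values • interdependent values • English auction • maximin ratio • monotone hazard rate

## 1. Introduction

Buyers in an auction often respond to the same market conditions, so their values are correlated. They may also hold information that matters to one another, so their values are interdependent. In such settings the revenue-maximizing auction requires a great deal of knowledge. The reserve price for the winner depends on the information of all the losers, and computing it requires the joint distribution of all signals.

Prior-independent mechanism design asks how much revenue can be secured without that knowledge. Allouah and Besbes (2020) gave an exact answer for two buyers with independent and identically distributed (i.i.d.) private values and a monotone hazard rate. The second price auction earns at least 71.53% of the revenue of an oracle who knows the distribution, and no dominant-strategy mechanism in their class guarantees more. They list correlated values among their open directions.

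Dependence could plausibly change both conclusions. It helps the oracle, who can use the losing bids to predict the winner's value. It also gives nature many more instances to choose from. This raises two questions. How much of the guarantee survives? Is an auction without a reserve still optimal?

We answer both for symmetric buyers with positively dependent signals and values, MHR conditional distributions, and virtual values ordered by signals. The whole guarantee survives, and the English auction without a reserve is optimal. With private values, this is the second price auction.

### 1.1. Summary of Contributions

Our main result, Theorem 5, shows that the maximin ratio over this class is

$$
\rho_n=\min_{0<w<1}\ \frac{\sum_{j=1}^n w^j/j-w^n}{(1-w^n)\ln\frac1{1-w}}\qquad(n\ge2). \tag{1}
$$

The English auction attains it. The maximum is over all randomized mechanisms that are ex post incentive compatible and ex post individually rational. Theorem 5 of Allouah and Besbes (2020) is the case of two buyers with independent private values. Our class also contains affiliated private values with MHR conditionals, as well as standard common-value models.

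The main new tool is an *exchange inequality* (Theorem 1). It supplies a family of correction terms, each a function of one buyer's conditional distribution, whose expectation is nonnegative under positive dependence. With the right correction term, the revenue guarantee can be checked one conditional distribution at a time, with no loss in the constant.

The method applies to every class between MHR and regular. In each, our form of dependence leaves the worst-case ratio of the English auction unchanged (Theorem 2). For regular conditionals that ratio is $1-1/n$, and occasionally doubling the price strictly improves it (Theorem 3). We do not determine the maximin ratio of the regular class, which is open even for two i.i.d. buyers (Hartline et al. 2025).

**Table 1.** Maximin Performance

| Class | Known: two i.i.d. private values | $n=2$ | $n=3$ | $n=4$ | $n=5$ |
|---|---|---|---|---|---|
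| MHR | 71.53% | 71.53% | 88.5% | 94.6% | 97.3% |
| Regular | between 52.48% and 55.6% | $>1/2$ | $>2/3$ | $>3/4$ | $>4/5$ |

*Notes.* The last four columns are results of this paper for dependent buyers, under assumptions (A1) and (A2) of Section 2. Their MHR entries are rounded values of (1).

### 1.2. The Remainder of the Paper

Section 2 gives the model, and Section 3 the exchange inequality. Section 4 derives the exact guarantee of the English auction. Sections 5 and 6 treat the regular and MHR classes, and Section 7 gives extensions. All proofs are in the appendix.

### 1.3. Literature Review

*Independent private values.* For i.i.d. regular values, the second price auction earns a fraction $1-1/n$ of the optimal revenue (Bulow and Klemperer 1996, Dhangwatnotai et al. 2015). Fu et al. (2015) showed that randomly inflating the price improves this. Theorem 3 uses their type of mechanism with a different analysis.

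The closest work is Allouah and Besbes (2020). We take from it the maximin formulation, the comparison of MHR distributions with exponentials (see also Barlow and Proschan 1975), and the use of rescaled truncated exponentials as hard instances. For two buyers, Hartline et al. (2025) removed its technical condition on mechanisms by averaging over scales, a device that our upper bound also uses. They also solved the two-buyer regular problem among mechanisms that sell only to the highest bidder, and Anunrojwong (2026) improved on that solution by sometimes selling to the lower bidder. Hartline (2026) surveys this line of work.

*Dependent values.* The model is that of Milgrom and Weber (1982). Conditional virtual values, and the assumption that they are ordered by signals, appear in Bulow and Klemperer (1996), who compare a reserve price with an additional bidder. Lopomo (2001), Chung and Ely (2007), and Roughgarden and Talgam-Cohen (2016) develop optimal auction theory under ex post constraints. Ronen (2001), Chawla et al. (2014), and Li (2017) give approximately optimal mechanisms that use the prior. Roughgarden and Talgam-Cohen (2016) also give a prior-independent constant-factor approximation under affiliation, MHR, and conditions on valuations. Their result covers matroid constraints, but it does not identify the best guarantee.

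*Other objectives.* Neeman (2003) compares the revenue of the English auction with total surplus and allows correlation. Anunrojwong et al. (2022) minimize regret against total surplus for bounded private values, and find the same minimax value for affiliated and i.i.d. values. We reach a conclusion of the same kind for a different benchmark and objective.

## 2. Problem Formulation

A seller offers one good to $n\ge2$ buyers. Buyer $i$ observes a signal $s_i\ge0$ and has value $v_i=u(s_i,s_{-i})\ge0$. An *environment* is a pair $E=(g,u)$ of Borel functions with the following properties.

- The signals have a symmetric joint density $g:\mathbb R_+^n\to[0,\infty)$.
- The valuation $u(t,y)$ is symmetric in $y\in\mathbb R_+^{n-1}$ and continuously differentiable in $t$, with $\partial_tu>0$ and $\mathbb E[v_1]<\infty$.
- For each $y$ in $Y=\{y:0<\int g(t,y)\,dt<\infty\}$, the set $J_y=\{t:g(t,y)>0\}$ is an interval.

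Values are *private* if $u(t,y)=t$. For $y\in Y$, let $f(\cdot|y)$ and $F(\cdot|y)$ be the density and distribution function of $s_1$ given $s_{-1}=y$. On $J_y$, define the information rent and the virtual value by

$$
I(t|y)=\partial_tu(t,y)\,\frac{1-F(t|y)}{f(t|y)},\qquad \phi(t|y)=u(t,y)-I(t|y).
$$

Write $\phi_i=\phi(s_i|s_{-i})$. The quantity $1/I$ is the hazard rate of the conditional distribution of the value.

**Definition 1.** For $\alpha\in[0,1]$, an environment is *$\alpha$-strongly regular* if $\phi(\cdot|y)-\alpha u(\cdot,y)$ is nondecreasing on $J_y$ for every $y\in Y$. It is *regular* if this holds for $\alpha=0$, and *MHR* if it holds for $\alpha=1$.

This is the conditional version of the notion in Cole and Roughgarden (2014). We replace independence by two assumptions.

**(A1) Positive dependence.** If $y\le y'$ coordinatewise and both are in $Y$, then $u(t,y)\le u(t,y')$ and $F(t|y)\ge F(t|y')$ for all $t$.

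**(A2) Ordered virtual values.** Almost surely, $s_i>s_j$ implies $\phi_i\ge\phi_j$.

Let $\mathcal E_\alpha$ be the class of $\alpha$-strongly regular environments that satisfy (A1) and (A2). Let $\mathcal F_\alpha\subset\mathcal E_\alpha$ be the subclass with i.i.d. private values, for which both assumptions are automatic. We use the subscripts $reg$ for $\alpha=0$ and $mhr$ for $\alpha=1$.

Both assumptions follow from familiar conditions. Recall that $g$ is *affiliated* if $g(s\vee s')g(s\wedge s')\ge g(s)g(s')$ for all $s,s'$.

**Lemma 1.** *Suppose that $g$ is affiliated. Then (A1) and (A2) hold in each of the following cases.*

1. *Values are private and the environment is regular.*
2. *The environment is MHR, both $u$ and $\partial_tu$ are nondecreasing in $y$, and $s_i>s_j$ implies $v_i\ge v_j$.*

For example, take any density on $\mathbb R_+^n$ of the form

$$
g(s)\propto\exp\Big(-\sum_i a(s_i)-\sum_{i<j}b(s_i-s_j)\Big),
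$$

with $a$ and $b$ convex and $b$ even. It is affiliated and log-concave. Symmetric normal distributions with nonnegative correlation, restricted to $\mathbb R^n_+$, have this form. With $v_i=s_i+\beta\sum_{j\ne i}s_j$, the environment lies in $\mathcal E_{mhr}$ for every $\beta\in[0,1]$. This range runs from private values to pure common values.

### 2.1. Seller's Problem

Given $u$, let $\mathcal M(u)$ be the set of Borel allocation and payment rules $(x,p)$ such that, for all $i$, $s$, and $\hat s_i$,

$$
u(s_i,s_{-i})\,x_i(s)-p_i(s)\ge0, \tag{IR}
$$

$$
u(s_i,s_{-i})\,x_i(s)-p_i(s)\ge u(s_i,s_{-i})\,x_i(\hat s_i,s_{-i})-p_i(\hat s_i,s_{-i}), \tag{IC}
$$

$$
x_i(s)\ge0,\qquad \textstyle\sum_jx_j(s)\le1. \tag{AC}
$$

With private values, (IC) is dominant-strategy incentive compatibility. A *prior-independent mechanism* $m$ selects an element of $\mathcal M(u)$ for each $u$, without knowledge of $g$. Its expected revenue is $\mathrm{Rev}(m,E)$.

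The *English auction* $m_{eng}$ gives the good to the buyer $i$ with the highest signal, breaking ties uniformly, and charges $u(\max s_{-i},s_{-i})$. It satisfies all three constraints. Under the assumptions of Milgrom and Weber (1982), this is the symmetric equilibrium outcome of the ascending auction, which can be run without knowing $u$.

**2.1.1. Oracle Benchmark.** Let $\mathrm{opt}(E)$ be the supremum of expected revenue over $\mathcal M(u)$ when $g$ is known. The oracle thus obeys the same ex post constraints as the seller. This excludes the side bets of Crémer and McLean (1988).

**2.1.2. Seller's Objective.** The maximin ratio of a class $\mathcal E$ of $n$-buyer environments is

$$
\mathcal R_n(\mathcal E)=\sup_m\ \inf_{E\in\mathcal E}\ \frac{\mathrm{Rev}(m,E)}{\mathrm{opt}(E)}.
$$

**2.1.3. Review of Some Known Results.** Allouah and Besbes (2020) proved that $\mathcal R_2(\mathcal F_{mhr})=\rho_2$ and $\mathcal R_2(\mathcal F_{reg})\le55.6\%$ when allocations are required to have bounded variation near zero. Anunrojwong (2026) obtained $\mathcal R_2(\mathcal F_{reg})\ge52.48\%$. Our proofs do not use these results, and we impose no variation condition.

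## 3. Reduction to a Single Buyer

Condition on $y=s_{-1}$. Let $V:(0,1)\to\mathbb R_+$ be the increasing quantile function of $v_1$, and define

$$
R(w)=(1-w)V(w),\qquad z=F(\max y\,|\,y),\qquad R^*=\max_{z\le w\le1}R(w),
$$

with $R(1)=0$. All of these depend on $y$. The function $R$ is buyer 1's conditional revenue curve, and $z$ is the quantile that he must exceed to have the highest signal.

The next lemma is the standard virtual value accounting (Myerson 1981, Roughgarden and Talgam-Cohen 2016).

**Lemma 2.** *Let $E\in\mathcal E_{reg}$. Almost surely, $R$ is concave and $z>0$. Every mechanism satisfies $\mathrm{Rev}(m,E)\le\mathbb E[\sum_ix_i\phi_i]$. Moreover,*

$$
\mathrm{Rev}(m_{eng},E)=n\,\mathbb E[R(z)],\qquad \mathrm{opt}(E)\le n\,\mathbb E[R^*].
$$

With i.i.d. private values, $R$ is fixed and $z$ has density $(n-1)z^{n-2}$. Under dependence, $R$ and $z$ move together and the law of $z$ is unknown. A pointwise comparison does not help, because $R(z)/R^*$ can be arbitrarily small. The following theorem gives the information about their joint law that we need.

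Call $\Gamma:(0,1]\to[0,\infty)$ *admissible* if it is nonincreasing and locally Lipschitz, and $w\Gamma(w)\le C(1-w)$ for some constant $C$. Define

$$
D_\Gamma=z\,\Gamma(z)V(z)-(n-1)\int_z^1\Gamma(w)V(w)\,dw,
$$

with $D_\Gamma=0$ when $z=1$.

**Theorem 1 (Exchange Inequality).** *For every $E\in\mathcal E_{reg}$ and every admissible $\Gamma$, the variable $D_\Gamma$ is integrable and $\mathbb E[D_\Gamma]\ge0$.*

The proof exchanges the roles of the winner and a loser. A loser faces higher rival signals than the winner does. By (A1), his conditional distribution is therefore stronger than the winner's. With i.i.d. private values the two distributions coincide and the inequality is an equality, which is why it can give sharp constants.

Some assumption like (A1) is necessary.

**Lemma 3.** *For every $n\ge2$, the maximin ratio is zero over the class of private-value MHR environments that satisfy (A2) but need not satisfy (A1).*

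## 4. Guarantees for Subsets of Regular Environments

Fix $\alpha\in[0,1]$ and put $\xi=1-\alpha$. The reference distribution for $\mathcal E_\alpha$ has quantile function

$$
Q(w)=\frac{(1-w)^{-\xi}-1}{\xi},
$$

read as $-\ln(1-w)$ when $\xi=0$. It satisfies $(1-w)Q'=1+\xi Q$, so its virtual value is $\alpha Q-1$. Define

$$
P(w)=Q(w)(1-w^n),\qquad L(w)=\int_0^w\big(1-\alpha Q(x)\big)\,nx^{n-1}dx,\qquad S=P-L.
$$

Differentiation gives

$$
S'=Q'B,\qquad\text{where } B(w)=1-w^n-nw^{n-1}(1-w). \tag{2}
$$

For i.i.d. reference values truncated at $Q(w)$, posting the price $Q(w)$ earns $P(w)$, and the second price auction earns $S(w)$.

### 4.1. Family of Lower Bounds

**Proposition 1.** *Let $\kappa\in(0,1)$, let $\Gamma$ be admissible, and put $K(w)=w^n\Gamma(w)$. Suppose that, almost everywhere on $(0,1)$,*

$$
K'\ge-\kappa\,nw^{n-1}\qquad\text{and}\qquad (QK)'\ge\max\{L',\kappa L'\}. \tag{3}
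$$

*Then $\mathrm{Rev}(m_{eng},E)\ge(1-\kappa)\,\mathrm{opt}(E)$ for every $E\in\mathcal E_\alpha$.*

The conditions in (3) do not involve the environment. They imply that $n[R(z)-(1-\kappa)R^*]\ge D_\Gamma$ for every $\alpha$-strongly regular conditional distribution and every $z$. Theorem 1 then removes the correction term in expectation.

### 4.2. Exact Guarantee of the English Auction

**Theorem 2.** *For every $n\ge2$ and $\alpha\in[0,1]$,*

$$
\inf_{E\in\mathcal E_\alpha}\frac{\mathrm{Rev}(m_{eng},E)}{\mathrm{opt}(E)}
=\inf_{E\in\mathcal F_\alpha}\frac{\mathrm{Rev}(m_{eng},E)}{\mathrm{opt}(E)}
=\inf_{0<w<1}\frac{S(w)}{P(w)}.
$$

The proof applies Proposition 1 with

$$
\Gamma(w)=(w^{-n}-1)\max_{0<x\le w}\frac{L(x)}{P(x)}.
$$

## 5. Maximin Ratio for Regular Environments

For $\alpha=0$ we have $L(w)=w^n$ and $P(w)=w+\dots+w^n$. By Theorem 2, the English auction guarantees exactly $1-1/n$ over $\mathcal E_{reg}$.

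Let $m_\delta$ run the English auction with probability $1-\delta$. With probability $\delta$, it sells to buyer $i$ at the price $2u(\max s_{-i},s_{-i})$ if $v_i$ strictly exceeds that price. Only the buyer with the highest signal can qualify, and a buyer's price does not depend on his report. Hence $m_\delta$ satisfies (IR), (IC), and (AC).

**Theorem 3 (Lower Bound for Regular Environments).** *For every $n\ge2$ there is $\delta\in(0,1)$ such that*

$$
\mathcal R_n(\mathcal E_{reg})\ \ge\ \inf_{E\in\mathcal E_{reg}}\frac{\mathrm{Rev}(m_\delta,E)}{\mathrm{opt}(E)}\ >\ 1-\frac1n .
$$

The single-buyer inequality behind the bound $1-1/n$ is nearly tight only if $z$ is near one, or the revenue curve is nearly proportional to $w$ beyond $z$. In the second case, doubling the price raises revenue. A perturbation of $\Gamma$ spreads this gain over all values of $z$. The argument uses compactness and gives no explicit size for the improvement.

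## 6. Maximin Ratio for MHR Environments

For $\alpha=1$, equation (2) reads $S'(w)=\sum_{j=0}^{n-1}w^j-nw^{n-1}$. Thus $\inf S/P$ is the number $\rho_n$ in (1).

### 6.1. Upper Bound

**Theorem 4 (Upper Bound for MHR Environments).** *For every $n\ge2$, $\mathcal R_n(\mathcal F_{mhr})\le\rho_n$.*

This extends the two-buyer bound of Allouah and Besbes (2020) and uses the same kind of instance. Nature picks a smoothed truncated exponential at an unknown scale. After averaging over scales, a mechanism can use only the ratios of the bids. Conditional on any such ratios, the highest bidder's expected virtual value is nonnegative. It is therefore best always to sell to him.

### 6.2. Lower Bound

The case $\alpha=1$ of Theorem 2 gives the matching bound under dependence.

**Proposition 2 (Lower Bound for MHR Environments).** *Every $E\in\mathcal E_{mhr}$ satisfies $\mathrm{Rev}(m_{eng},E)\ge\rho_n\,\mathrm{opt}(E)$.*

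### 6.3. Optimality of the English Auction

Enlarging a class cannot raise its maximin ratio. Theorem 4 and Proposition 2 therefore give the main result.

**Theorem 5 (Optimality of the English Auction).** *Let $n\ge2$, and let $\mathcal E$ be any class with $\mathcal F_{mhr}\subseteq\mathcal E\subseteq\mathcal E_{mhr}$. Then*

$$
\mathcal R_n(\mathcal E)=\inf_{E\in\mathcal E}\frac{\mathrm{Rev}(m_{eng},E)}{\mathrm{opt}(E)}=\rho_n .
$$

*In particular, over symmetric affiliated private values with MHR conditional distributions, the second price auction is maximin optimal among dominant-strategy, ex post individually rational mechanisms.*

For $n=2$, substituting $q=1-w$ in (1) gives the expression

$$
\frac{1-q^2}{2q(2-q)\ln(1/q)}
$$

of Allouah and Besbes (2020), whose minimum is about 71.53%.

The theorem also measures the value of structural information. A seller who knows that the environment lies in $\mathcal E_{mhr}$ gains nothing, in the worst case, from learning that values are private and independent.

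## 7. Extensions and Concluding Remarks

### 7.1. Extension to an Adversarially Selected Number of Buyers

**Proposition 3.** *The sequence $\rho_n$ is increasing, and $1-\rho_n=O((1-1/e)^n)$. If nature chooses both $n\ge2$ and an environment in $\mathcal E_{mhr}$, the English auction remains maximin optimal, with ratio $\rho_2\approx71.53\%$.*

Our lower bounds also hold for mixtures of environments in the relevant class that share a valuation $u$. Indeed, revenue is linear in $g$ and the oracle's revenue is convex in $g$. The mixture itself need not satisfy (A1), (A2), or regularity.

### 7.2. Future Directions

Three questions remain. First, is $\mathcal R_n(\mathcal E_{reg})=\mathcal R_n(\mathcal F_{reg})$? Theorem 2 gives this equality only for the guarantee of the English auction. Second, our upper bound uses private values, so a seller who knows that values have a substantial common component may be able to guarantee more than $\rho_n$. Third, the exchange inequality relies on symmetry, and we do not know what replaces it for asymmetric buyers.

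## Appendix. Proofs

Signals have a joint density, so ties have probability zero. We write $T_i$ for the event that buyer $i$ has the highest signal.

### A.1. Proof of Lemma 1

For $y\le y'$ in $Y$ and $t<t'$, affiliation gives

$$
f(t'|y)f(t|y')\le f(t|y)f(t'|y').
$$

Integrating over $t\le x<t'$ gives $F(x|y')\le F(x|y)$, so (A1) holds. Integrating over $t'$ alone shows that $(1-F)/f$ at $t$ is at least as large for $y'$ as for $y$. In both cases of the lemma it follows that

$$
I(t|y)\le I(t|y')\qquad\text{for } t\in J_y\cap J_{y'}.
$$

Now take $s$ with $g(s)>0$ and $s_1>s_2$, such that $y=s_{-1}$ and $y'=s_{-2}$ lie in $Y$. Then $y\le y'$, $s_1\in J_y$, and $s_2\in J_{y'}$. Apply affiliation to $s$ and to $s$ with its first two coordinates swapped. This gives $g(s_2,y)\,g(s_1,y')\ge g(s)^2>0$, so $s_2\in J_y$.

In case 1, $\phi(s_1|y)\ge\phi(s_2|y)\ge\phi(s_2|y')$. In case 2, $I(s_1|y)\le I(s_2|y)\le I(s_2|y')$ and $v_1\ge v_2$. In both cases $\phi_1\ge\phi_2$, and (A2) follows by symmetry. ∎

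### A.2. Proof of Lemma 2

Fix $y\in Y$ with $\mathbb E[v_1|y]<\infty$. On $J_y$, the function $u(1-F)$ has derivative $-\phi f$ almost everywhere. By finiteness of the mean, this derivative is integrable and the function tends to zero at the right endpoint. Hence

$$
R(w)=\int_w^1\phi\big(F^{-1}(x|y)\,\big|\,y\big)\,dx .
$$

So $R$ is concave and continuous on $(0,1]$. The function $V$ is positive, increasing, and locally Lipschitz on $(0,1)$. At almost every quantile $w$,

$$
\phi=-R'(w),\qquad I=(1-w)V'(w). \tag{4}
$$

Let $t_0=\inf J_y$. By (IC), buyer 1's utility is a convex function of his value, with subgradient $x_1$. By (IR), his utility at signal $t$ is therefore at least $\int_{t_0}^tx_1\,\partial_tu$. Fubini's theorem gives $\mathbb E[p_1|y]\le\mathbb E[x_1\phi_1|y]$. The same holds for every buyer, which proves the bound on $\mathrm{Rev}(m,E)$.

By (A2) and (AC), $\sum_ix_i\phi_i\le\sum_i\phi_i^+\mathbf 1_{T_i}$ almost surely. By concavity,

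$$
\mathbb E[\phi_1^+\mathbf 1_{T_1}\,|\,y]=\int_z^1(-R')^+=R^*.
$$

This gives the bound on $\mathrm{opt}(E)$.

On the event $s_1>s_j=\max s_{-1}$, assumption (A1) gives $z=F(s_j|s_{-1})\ge F(s_j|s_{-j})$. The last variable is uniform on $(0,1)$, so $\Pr(z=0,\,T_1)=0$. Since $\Pr(T_1|y)=1-z$, it follows that $\Pr(z=0)=0$.

Finally, when $0<z<1$, the English auction charges buyer 1 the price $V(z)$ with probability $1-z$. When $z=1$, he almost surely loses. This gives its revenue. ∎

### A.3. Proof of Theorem 1

Let $r=\max_is_i$ and define

$$
X_i=u(r,s_{-i})\,\Gamma\big(F(r|s_{-i})\big)\ge0 .
$$

This is almost surely well defined, because $F(r|s_{-i})\ge F(s_i|s_{-i})>0$.

On $T_1$, for $j\neq1$, the vector $s_{-j}$ is obtained from $s_{-1}$, up to order, by raising $s_j$ to $s_1$. Assumption (A1) and the monotonicity of $\Gamma$ give $X_j\ge X_1$ on $T_1$. By symmetry,

$$
\mathbb E[X_1\mathbf 1_{T_1^c}]=\sum_{j\ne1}\mathbb E[X_1\mathbf 1_{T_j}]=\sum_{j\ne1}\mathbb E[X_j\mathbf 1_{T_1}]\ \ge\ (n-1)\,\mathbb E[X_1\mathbf 1_{T_1}]. \tag{5}
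$$

Now condition on $y=s_{-1}$. The event $T_1^c$ has probability $z$, and on it $r=\max y$. On $T_1$ we have $r=s_1$. Therefore

$$
\mathbb E[X_1\mathbf 1_{T_1^c}|y]=z\,\Gamma(z)V(z),\qquad \mathbb E[X_1\mathbf 1_{T_1}|y]=\int_z^1\Gamma V .
$$

Both conditional expectations vanish when $z=1$, since $\Gamma(1)=0$. The first is at most $CR(z)\le C\,\mathbb E[v_1|y]$. Thus both sides of (5) are finite, and their difference is $\mathbb E[D_\Gamma]$. ∎

### A.4. Proof of Lemma 3

Let $k\ge1$. Choose one buyer uniformly at random and draw his value uniformly from $[2k,3k]$. Draw the other values independently and uniformly from $[0,1]$. Every conditional distribution is uniform, hence MHR. The high buyer has virtual value at least $k$ and the others at most $1$, so (A2) holds. The oracle earns at least $2k$.

Fix a mechanism. By (IC) and (IR), $x_i(\cdot,y)$ is nondecreasing and

$$
\frac{p_i(t,y)}t\le x_i(t,y)-\frac1t\int_0^tx_i(t',y)\,dt' .
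$$

The right side lies in $[0,1]$ and tends to zero as $t\to\infty$. By dominated convergence, the high buyer's expected payment is at most $o(k)$. The others pay at most $n-1$ in total. Letting $k\to\infty$ shows that the mechanism has no positive guarantee. ∎

### A.5. Proof of Proposition 1

Fix $y$ as in A.2, with $0<z<1$, and view $I$ as a function of the quantile.

*Step 1: $0\le V'/V\le Q'/Q$ almost everywhere.* Strong regularity says that $I-\xi V$ is nonincreasing. Fix $w$ at which (4) holds, and put $A=I(w)-\xi V(w)$. For almost every $x<w$,

$$
\big((1-x)^\xi V(x)\big)'=(1-x)^{\xi-1}\big(I(x)-\xi V(x)\big)\ge A(1-x)^{\xi-1}.
$$

Integrating over $(0,w)$ and using $V\ge0$ gives $V(w)\ge AQ(w)$. Hence, at $w$,

$$
(1-w)V'=A+\xi V\le V\,\frac{1+\xi Q}{Q}=(1-w)V\,\frac{Q'}Q .
$$

*Step 2: a differential inequality.* Let

$$
\psi(x)=\min\{x,\kappa x\}=x-(1-\kappa)x^+.
$$

This function is concave and positively homogeneous. For fixed $w$, consider the concave function

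$$
\eta\longmapsto K'+K\eta+nw^{n-1}\psi\big(1-(1-w)\eta\big).
$$

At $\eta=0$ it equals $K'+\kappa nw^{n-1}$. At $\eta=Q'/Q$, its product with $Q$ equals

$$
(QK)'+nw^{n-1}\psi(\alpha Q-1)=(QK)'-\max\{L',\kappa L'\}.
$$

Both values are nonnegative by (3). By concavity and Step 1, the function is nonnegative at $\eta=V'/V$. Multiplying by $w^{1-n}V$ gives

$$
(w\Gamma V)'+(n-1)\Gamma V+n\,\psi(-R')\ge0\quad\text{almost everywhere}.
$$

*Step 3: integration.* As $w\to1$, we have $0\le w\Gamma V\le CR\to0$. Also $\int_z^1\psi(-R')=R(z)-(1-\kappa)R^*$. Integrating Step 2 over $(z,1)$ gives

$$
n\big[R(z)-(1-\kappa)R^*\big]\ge D_\Gamma .
$$

This also holds when $z=1$. Take expectations and apply Theorem 1 and Lemma 2. ∎

### A.6. Proof of Theorem 2

*Step 1: the lower bound for $\alpha=0$.* Here $\inf S/P=1-1/n$. Take $\kappa=1/n$ and $\Gamma(w)=(1-w)/w$, which is admissible. Then

$$
K'=(n-1)w^{n-2}-nw^{n-1}\ge-w^{n-1},\qquad QK=w^n=L .
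$$

Since $L'\ge0$, condition (3) holds and Proposition 1 applies.

*Step 2: the shape of $L/P$ for $\alpha>0$.* Define $w_\alpha\in(0,1)$ by $\alpha Q(w_\alpha)=1$, and let $\omega=L'/S'$. Put $H=-\ln(1-w)$. By (2),

$$
\omega=\frac{1-\alpha Q}{1+\xi Q}\cdot\frac{n}{\sum_{j=2}^n\binom nj(e^H-1)^{1-j}} .
$$

The first factor equals $(e^{-\xi H}-\alpha)/\xi$ if $\xi>0$, and $1-H$ if $\xi=0$. For $w<w_\alpha$ it is positive and strictly log-concave in $H$. The function $(e^H-1)^{-1}=\sum_{k\ge1}e^{-kH}$ is log-convex, so the sum in the denominator is log-convex too.

Thus $\omega$ is strictly log-concave in $H$ for $w\in(0,w_\alpha)$, and it tends to zero at both ends. It first increases strictly and then decreases strictly. Beyond $w_\alpha$ it is negative.

Let $N=\omega S-L$. Then $N(0+)=0$, $N'=\omega'S$, and $N(w_\alpha)=-L(w_\alpha)<0$. So $N$ has a unique zero $w^*\in(0,w_\alpha)$. This zero lies beyond the maximizer of $\omega$, and $N>0$ on $(0,w^*)$. Since $(L/S)'=S'N/S^2$, the function $\ell=L/P=L/(L+S)$ increases on $(0,w^*]$.

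Put $\kappa=\ell(w^*)\in(0,1)$. For $w\ge w^*$ we have $\omega(w)\le\omega(w^*)=\kappa/(1-\kappa)$. Equivalently,

$$
L'\le\kappa P'\quad\text{on }[w^*,1). \tag{6}
$$

Integrating (6) gives $\ell\le\kappa$ on that interval. Therefore $1-\kappa=\min S/P$, and the minimum is attained at $w^*$.

*Step 3: the lower bound for $\alpha>0$.* Set

$$
\Gamma(w)=\ell(\min\{w,w^*\})\,(w^{-n}-1).
$$

This function is locally Lipschitz. On $(0,w^*]$ it equals $(L/w^n)/Q$. The factor $L(w)/w^n$ is the average over $(0,w)$, with weight $nx^{n-1}$, of the decreasing function $1-\alpha Q(x)\in(0,1)$. It is therefore decreasing and lies in $(0,1)$. Since $Q$ is increasing and $Q(w)\ge w$, the function $\Gamma$ decreases on $(0,w^*]$ and satisfies $w\Gamma\le1$ there.

On $[w^*,1]$, $\Gamma$ also decreases, and $w\Gamma\le\kappa n(w^*)^{1-n}(1-w)$. Hence $\Gamma$ is admissible.

We have $K=\ell(\min\{w,w^*\})(1-w^n)$. Its first factor is nondecreasing and at most $\kappa$, so $K'\ge-\kappa nw^{n-1}$.

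On $(0,w^*)$, $(QK)'=L'>0$. On $(w^*,1)$, $(QK)'=\kappa P'$. This is at least $L'$ by (6), and at least $\kappa L'$ because $S'\ge0$. So (3) holds, and Proposition 1 gives the lower bound.

*Step 4: tightness.* For $c\in(0,1)$ and $\varepsilon\in(0,1]$, let $G_{c,\varepsilon}$ be the distribution with quantile function

$$
V(w)=Q(\min\{w,c\})+\varepsilon(w-c)^+ .
$$

The function $I-\xi V$ equals $1$ below $c$. Above $c$ it equals $\varepsilon(1-w)-\xi V$, which is decreasing and at most $1$. So i.i.d. private values from $G_{c,\varepsilon}$ form an environment $E\in\mathcal F_\alpha$.

At least two values exceed $V(w)$ with probability $B(w)$. A second price auction with reserve $Q(c)$ sells with probability $1-c^n$. Hence

$$
\mathrm{Rev}(m_{eng},E)=\int_0^1V'B\le S(c)+\varepsilon,\qquad \mathrm{opt}(E)\ge P(c). \tag{7}
$$

Let $\varepsilon\to0$ and take the infimum over $c$. Since $\mathcal F_\alpha\subset\mathcal E_\alpha$, the three quantities in the theorem are equal. ∎

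### A.7. Proof of Theorem 3

*Step 1: the perturbation.* Choose an integer $j$ large enough that

$$
b=(n-1)\int_0^1\Big(\frac{w(1-w)}{1+w}-2w^j\Big)w^{n-2}\,dw>0 .
$$

Define smooth functions on $[0,1]$ by

$$
\tau(w)=\frac{w(1-w)}{1+w}-2w^j-b,\qquad A(w)=\int_0^1x^{n-2}\tau(wx)\,dx,\qquad a=A'.
$$

The choice of $b$ gives $A(1)=0$. Also $(w^{n-1}A)'=w^{n-2}\tau$. Together these give

$$
w\,a(w)-(n-1)\int_w^1a=\tau(w). \tag{8}
$$

*Step 2: two single-buyer quantities.* Take any revenue curve $R$ as in A.2 and any $z\in(0,1)$. The function $h(w)=R(w)/w$ is nonincreasing, because $R$ is concave and nonnegative. Let $M\in[0,R^*]$ be the revenue from the price $2V(z)$. Define

$$
\sigma=R(z)-R^*+\int_z^1h,\qquad \pi=M-\big(1+a(z)\big)R(z)+(n-1)\int_z^1ah .
$$

Let $c\in[z,1)$ satisfy $R(c)=R^*$. Since $R^*-R(z)=\int_z^c(h+wh')$,

$$
\sigma=\int_z^c\big(-wh'(w)\big)\,dw+\int_c^1h\ \ge0 . \tag{9}
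$$

Moreover $\int_z^1h\le\sigma+R^*$. Hence $|\pi|\le C_0(R^*+\sigma)$, where $C_0$ depends only on $n$ and $a$.

*Step 3: there is $d>0$, independent of $(R,z)$, such that $\sigma\le dR^*$ implies $\pi\ge dR^*$.* Suppose not. After scaling, there is a sequence $(R_k,z_k)$ with $R_k^*=1$, $\sigma_k\to0$, and $\limsup\pi_k\le0$. Pass to a subsequence with $z_k\to\bar z\in[0,1]$.

By (9) and concavity, $\sigma_k\ge\int_{c_k}^1R_k\ge(1-c_k)/2$. Thus $c_k\to1$. For $w\in[z_k,c_k]$, equation (9) also gives

$$
0\le R_k(w)-\frac w{c_k}=w\big(h_k(w)-h_k(c_k)\big)\le\sigma_k . \tag{10}
$$

In particular $R_k(z_k)\to\bar z$. Since $h_k\ge1$ on $[z_k,c_k]$,

$$
\int_{z_k}^1|h_k-1|\le\int_{z_k}^1(h_k-1)+2(1-c_k)=\sigma_k+z_k-R_k(z_k)+2(1-c_k)\to0 .
$$

By (8), it follows that $\pi_k-M_k\to-\bar z-\tau(\bar z)$.

If $\bar z\in\{0,1\}$, this limit is at least $b$. Since $M_k\ge0$, we have a contradiction.

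If $0<\bar z<1$, then (10) gives $V_k(z_k)\to\bar z/(1-\bar z)$, and $V_k(w)\to w/(1-w)$ for each $w\in(\bar z,1)$. Fix $w\in(2\bar z/(1+\bar z),1)$. For large $k$ we have $V_k(w)>2V_k(z_k)$, so $M_k\ge2V_k(z_k)(1-w)$. Letting $w$ decrease to $2\bar z/(1+\bar z)$ gives $\liminf M_k\ge2\bar z/(1+\bar z)$. Hence

$$
\liminf\pi_k\ge\frac{\bar z(1-\bar z)}{1+\bar z}-\tau(\bar z)\ge b,
$$

which is again a contradiction.

*Step 4: conclusion.* Choose $\varepsilon\in(0,1/2]$ such that

$$
\varepsilon C_0(1+1/d)\le\tfrac12,\qquad \varepsilon\big(\|a\|_\infty+\|a'\|_\infty\big)<1 .
$$

If $\sigma>dR^*$, the first condition gives $\varepsilon|\pi|\le\sigma/2$. If $\sigma\le dR^*$, Step 3 applies. In both cases

$$
(n-1)\sigma+\varepsilon\pi\ge\varepsilon dR^* .
$$

Let $\Gamma(w)=(1+\varepsilon a(w))(1-w)/w$. By the second condition, $\Gamma\ge0$ and $w^2\Gamma'=\varepsilon a'w(1-w)-1-\varepsilon a<0$. So $\Gamma$ is admissible. With $\delta=\varepsilon/n$, the definitions give

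$$
n\big[(1-\delta)R(z)+\delta M\big]-(n-1)R^*-D_\Gamma=(n-1)\sigma+\varepsilon\pi\ge\varepsilon dR^* .
$$

When $z=1$, the quantities $R(z)$, $M$, $R^*$, and $D_\Gamma$ all vanish. Taking expectations and applying Theorem 1 and Lemma 2, we obtain

$$
\mathrm{Rev}(m_\delta,E)\ge\frac{n-1+\varepsilon d}{n}\,\mathrm{opt}(E)\qquad\text{for all }E\in\mathcal E_{reg}.\qquad∎
$$

### A.8. Proof of Theorem 4

Let $\alpha=1$, and take $w^*$ and $G=G_{w^*,\varepsilon}$ from A.6. The density $\gamma$ of $G$ equals $e^{-v}$ below $Q(w^*)$, and $1/\varepsilon$ on the rest of its bounded support. Since $Q(w^*)<1$, the function $v\gamma(v)$ is nondecreasing on the support. The virtual value $\phi$ of $G$ is bounded and nondecreasing. It has mean zero, because the support starts at zero.

Let $s_1,\dots,s_n$ be i.i.d. from $G$, and let $r=\max_is_i$. Suppose that a mechanism with allocation rule $x$ guarantees a ratio $\beta\ge0$ over $\mathcal F_{mhr}$. For every $\lambda$, the values $e^\lambda s_i$ are i.i.d. and MHR, with virtual values $e^\lambda\phi(s_i)$. The oracle earns at least $e^\lambda P(w^*)$ on them. Lemma 2 gives

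$$
\beta P(w^*)\le\mathbb E\Big[\sum_ix_i(e^\lambda s)\,\phi(s_i)\Big].
$$

Average this over $\lambda\in[0,\Lambda]$, and put $\bar x_i(s)=\Lambda^{-1}\int_0^\Lambda x_i(e^\lambda s)\,d\lambda$. Shifting the integration variable shows that

$$
|\bar x_i(s)-\bar x_i(s/r)|\le|\ln r|/\Lambda .
$$

Let $X=\sum_i\bar x_i\in[0,1]$. Since $\phi(s_i)\le\phi(r)$,

$$
\beta P(w^*)\le\mathbb E\big[X(s/r)\,\phi(r)\big]+\frac{n\|\phi\|_\infty\,\mathbb E|\ln r|}{\Lambda}. \tag{11}
$$

The expectation $\mathbb E|\ln r|$ is finite, because $r$ has a bounded density and bounded support.

Condition on $s/r=\theta$, and assume by symmetry that $\theta_1=1$. The conditional density of $r$ is proportional to $\gamma(r)W(r)$, where

$$
W(r)=\prod_{j=2}^n r\theta_j\,\gamma(r\theta_j).
$$

Both $W$ and $\phi$ are nondecreasing on the support of $G$. Chebyshev's association inequality gives

$$
\int\phi W\gamma\ \ge\ \int\phi\gamma\int W\gamma=0 .
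$$

Thus $\mathbb E[\phi(r)\,|\,s/r]\ge0$, and the first term on the right of (11) is at most $\mathbb E[\phi(r)]$.

By (4) and Lemma 2, $\mathbb E[\phi(r)]$ is the revenue of the second price auction under $G$. By (7), it is at most $S(w^*)+\varepsilon$. Let $\Lambda\to\infty$ and then $\varepsilon\to0$. This gives $\beta\le S(w^*)/P(w^*)=\rho_n$. ∎

### A.9. Proof of Proposition 3

By Step 2 of A.6, $1-\rho_n$ is the maximum over $w\in(0,1-1/e)$ of

$$
\frac{L(w)}{P(w)}=\frac1{Q(w)}\cdot\frac{w^n}{1-w^n}\cdot\int_0^w\big(1-Q(x)\big)\frac{nx^{n-1}}{w^n}\,dx .
$$

The middle factor strictly decreases in $n$. The integral is positive and also decreases in $n$, because $1-Q$ is decreasing and the density $nx^{n-1}/w^n$ is stochastically increasing in $n$. So $\rho_n$ is increasing.

The integral is at most one and $Q(w)\ge w$. The whole expression is therefore at most $w^{n-1}/(1-w^n)$, which gives the stated rate.

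When nature chooses $n$, the English auction guarantees $\inf_n\rho_n=\rho_2$ by Proposition 2. Theorem 4 with $n=2$ shows that no mechanism guarantees more. ∎

## References

Allouah A, Besbes O (2020) Prior-independent optimal auctions. *Management Sci.* 66(10):4417–4432.

Anunrojwong J (2026) Result as reported in Hartline et al. (2025, revised version, Section 1.1) and Hartline (2026, Theorem 4.10).

Anunrojwong J, Balseiro S, Besbes O (2022) On the robustness of second-price auctions in prior-independent mechanism design. arXiv:2204.10478.

Barlow RE, Proschan F (1975) *Statistical Theory of Reliability and Life Testing: Probability Models* (Holt, Rinehart and Winston, New York).

Bulow J, Klemperer P (1996) Auctions versus negotiations. *Amer. Econom. Rev.* 86(1):180–194.

Chawla S, Fu H, Karlin AR (2014) Approximate revenue maximization in interdependent value settings. arXiv:1408.4424.

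Chung K-S, Ely JC (2007) Foundations of dominant-strategy mechanisms. *Rev. Econom. Stud.* 74(2):447–476.

Cole R, Roughgarden T (2014) The sample complexity of revenue maximization. *Proc. 46th Annual ACM Sympos. Theory Comput.*, 243–252.

Crémer J, McLean RP (1988) Full extraction of the surplus in Bayesian and dominant strategy auctions. *Econometrica* 56(6):1247–1257.

Dhangwatnotai P, Roughgarden T, Yan Q (2015) Revenue maximization with a single sample. *Games Econom. Behav.* 91:318–333.

Fu H, Immorlica N, Lucier B, Strack P (2015) Randomization beats second price as a prior-independent auction. *Proc. 16th ACM Conf. Econom. Comput.*, 323.

Hartline J (2026) Robustness in mechanism design. arXiv:2610.01805.

Hartline J, Johnsen A, Li Y (2025) Scale-robust auctions. arXiv:2510.21231, revised version.

Li Y (2017) Approximation in mechanism design with interdependent values. *Games Econom. Behav.* 103:225–253.

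Lopomo G (2001) Optimality and robustness of the English auction. *Games Econom. Behav.* 36(2):219–240.

Milgrom PR, Weber RJ (1982) A theory of auctions and competitive bidding. *Econometrica* 50(5):1089–1122.

Myerson RB (1981) Optimal auction design. *Math. Oper. Res.* 6(1):58–73.

Neeman Z (2003) The effectiveness of English auctions. *Games Econom. Behav.* 43(2):214–238.

Ronen A (2001) On approximating optimal auctions. *Proc. 3rd ACM Conf. Electronic Commerce*, 11–17.

Roughgarden T, Talgam-Cohen I (2016) Optimal and robust mechanism design with interdependent values. *ACM Trans. Econom. Comput.* 4(3):1–34.
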